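\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,fullpage}
\usepackage[noend]{algpseudocode}
\allowdisplaybreaks

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{For Which Regularizers is Proximal Online Gradient\\ Optimum for Dynamic Regret?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Qiu and Liu proved that proximal online gradient (POG) has optimal dynamic regret
under a time-weighted path budget. Their hard instance has no regularizer. We ask whether
POG is optimal for the regularizer that it is actually given. With predetermined or
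non-increasing learning rates, it is optimal if and only if the regularizer is \emph{not}
strictly convex. We then give a new learning rate, proportional to the squared radius of
a ball that trails the iterate. With it, a single run of POG is optimal for every
regularizer, up to an absolute constant and in every dimension. The optimal regret is an
explicit function of the regularizer's modulus of convexity. Our upper bound holds for all
closed convex regularizers. The optimality statements assume that the regularizer's
Lipschitz constant is at most a quarter of that of the losses, and that the budget allows
one crossing of the domain at any time. Finally, we show that no learning-rate rule is
optimal for all budgets at once.
\end{abstract}

\section{Introduction}

In composite online learning, a learner picks $x_t$ in a convex set $\X$ of diameter $B$
and then pays $f_t(x_t)$, where
\[
f_t(x)=F_t(x)+H(x).
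\]
The $L$-Lipschitz convex loss $F_t$ is chosen by an adversary. The convex regularizer $H$
is fixed and known. Zhao, Qiu and Liu \cite{ZQL} measure an algorithm $A$ by its dynamic
regret under a time-weighted budget:
\begin{equation}\label{eq:regret}
\Reg_T^A:=\sum_{t=1}^T f_t(x_t)-\min\Big\{\sum_{t=1}^T f_t(y_t):\ y_t\in\X,\
\sum_{t=1}^{T-1}t^\beta\norm{y_{t+1}-y_t}\le D_\beta\Big\}.
\end{equation}
For $0\le\beta<1$, their Corollary~1 shows that proximal online gradient (POG), started at
a minimizer of $H$ with a tuned schedule $\eta_t\propto t^{-\beta}$, satisfies
\begin{equation}\label{eq:old}
\Reg_T^{\rm POG}\lesssim L\sqrt{\frac{BD_\beta T^{1-\beta}+B^2T}{1-\beta}}.
\end{equation}
They also prove a lower bound of the same order in $T$ and $D_\beta$.

That lower bound sets $H=0$, in which case the proximal step is a projection. It therefore
shows that POG is optimal for the worst regularizer. A user of POG has one particular
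regularizer, and this leaves three questions.
\begin{itemize}
\item What is the minimax dynamic regret for a given $H$?
\item For which $H$ do the usual learning rates attain it?
\item For the other $H$, is it enough to change the learning rate?
\end{itemize}

We answer all three when $H$ is $L/4$-Lipschitz and $D_\beta\ge BT^\beta$. The second
condition says that the dynamic term dominates in \eqref{eq:old}. The answers depend on $H$
through one function,
\begin{equation}\label{eq:rho}
\rho(s):=\sup_{u,v\in\X}\big\{s\norm{u-v}-J(u,v)\big\},\qquad
J(u,v):=\frac{H(u)+H(v)}2-H\Big(\frac{u+v}2\Big),
\end{equation}
which is the conjugate of the midpoint modulus of convexity of $H$. For every $\beta\ge0$,
the minimax dynamic regret is within absolute constant factors of
\begin{equation}\label{eq:Psi}
\Psi:=\inf_{\lambda>0}\Big\{\lambda LD_\beta+\sum_{t=1}^T
\rho\Big(\frac{L}{\max\{1,\lambda t^\beta\}}\Big)\Big\}.
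\end{equation}
For example, with $\beta=0$ the rate is $\sqrt{TD_0}$ for the $\ell_1$ penalty,
$T^{1/3}D_0^{2/3}$ for the elastic net, and $T^{(p-1)/(2p-1)}D_0^{p/(2p-1)}$ for
$\norm{x}^p$ with $p\ge2$.

The usual learning rates gain nothing from $H$. If the rates are fixed in advance, or if
they depend on the data but never increase, then POG suffers the regret in \eqref{eq:old}
for every $H$. This is optimal exactly when $H$ is affine on some segment.

Our main result is that changing the learning rate is enough. A rule that stores one extra
vector and one radius lets a single run of POG attain \eqref{eq:Psi}, with one subgradient
and one proximal step per round. Like the schedule of \cite{ZQL}, it is tuned with
$D_\beta$. We prove that no learning-rate rule can avoid this.

\section{Related work}
We review the results that involve a regularizer, curvature, or an adaptive learning rate.

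\subsection{Static Regret}
The one-step analysis of POG that we use is standard \cite{DSST}. Static regret is of order
$\sqrt T$ for convex losses and $\log T$ for strongly convex ones \cite{Zin,HAK}. Uniform
convexity of power type gives intermediate rates \cite{ST,JN}. That a modulus of convexity
grows at least quadratically is classical \cite{Zal}. Lemma~\ref{lem:rho} proves the form
of this fact that we need.

\subsection{Dynamic Regret}
Zinkevich \cite{Zin} bounded dynamic regret by the path length. For convex losses the
minimax rate is $\sqrt{T(1+D_0)}$ \cite{ZLZ}. The weighted budget is from \cite{ZQL}, and
Hou, Li and Shi \cite{HLS} extend \eqref{eq:old} to time-varying regularizers. Pasteris et
al.\ \cite{PHMH} adapt to a reference sequence whose speed varies over time.

The closest work concerns strongly convex losses. Baby and Wang \cite{BW19} studied
forecasting a sequence of bounded variation under squared loss and stochastic noise.
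Building on \cite{DJ}, they showed that linear forecasters, including gradient descent with
a fixed schedule, are suboptimal. They reached the optimal rate up to logarithms by adaptive
restarts. Theorem~\ref{thm:usual} extends their negative result to every regularizer
satisfying Assumption~\ref{as:lip}, to weighted budgets, and to data-dependent
non-increasing rates.

For adversarial strongly convex losses, Baby and Wang \cite{BW21,BW22} obtained
$T^{1/3}D_0^{2/3}$ up to logarithmic and dimension factors. Wang, Zhao and Zhou \cite{WZZ}
obtain $\widetilde O(1+T^{1/3}D_0^{2/3})$ on any compact convex domain with no dimension
factor; see also \cite{WYY}. These methods aggregate many learners and do not need to know
$D_0$. Our result covers an arbitrary modulus of convexity and every $\beta$, is tight up to
absolute constants, and is attained by POG itself. To our knowledge, no learning-rate rule
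was known to attain the adversarial rate $T^{1/3}D_0^{2/3}$, even for a quadratic $H$.

\subsection{Shifting regret and adaptive learning rates}
For strongly convex losses, aggregation gives regret $O(M\log T)$ against sequences with
$M\ge1$ shifts \cite{HS}. Corollary~\ref{cor:shift} shows that no learning-rate rule does.

Raising the learning rate when the iterate keeps moving in one direction is an old idea in
tracking \cite{Sut}. Setting it from the distance travelled is the idea of \cite{CH,IHC},
who use it for parameter-free stochastic optimization. Our rule is of this kind. It differs
in using the \emph{square} of the distance, measured from a center that is slowly pulled
toward the iterate.

\section{Notations and Assumptions}

\subsection{Notations}
\begin{itemize}
\item $\norm{\cdot}$ is the Euclidean norm. Throughout, $T\ge2$ and $\beta\ge0$. Our $B$ and
$L$ are $\sqrt R$ and $\sqrt G$ in \cite{ZQL}.
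\item $\V_T:=\inf_A\sup_{F_1,\dots,F_T}\E\,\Reg_T^A$ is the minimax regret for the given
$H$. The infimum is over all online algorithms, including randomized ones.
\item $\bar\rho(s):=\max\{\rho(s),Bs^2/L\}$, with $\rho$ as in \eqref{eq:rho}.
\item $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise.
\item For $\lambda>0$, put $\lambda_t:=\max\{1,\lambda t^\beta\}$ and
$S(\lambda):=\sum_{t=1}^T\rho(L/\lambda_t)$. The \emph{epochs} are the intervals
$E_j:=\{t\le T:2^j\le\lambda_t<2^{j+1}\}$ for $0\le j\le N:=\lfloor\log_2\lambda_T\rfloor$.
Some may be empty. They satisfy
\begin{equation}\label{eq:epoch}
\lambda t^\beta<2^{j+1}\ \ (t\in E_j),\qquad
2^j\le\lambda t^\beta\ \ (t\in E_j,\ j\ge1),\qquad
\sum_{j=1}^N2^j\le2\lambda T^\beta .
\end{equation}
\end{itemize}

\subsection{Assumptions}
\begin{Assumption}\label{as:basic}
The set $\X\subset\mathbb R^d$ is convex and compact with diameter $B>0$, and
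$H:\X\to\mathbb R$ is closed and convex. Each $F_t$ is convex and $L$-Lipschitz on $\X$, and
is revealed together with a subgradient $g_t$ at $x_t$ such that $\norm{g_t}\le L$.
\end{Assumption}

Assumption~\ref{as:basic} is always in force. When we construct an affine $F_t$, we take
$g_t$ to be its slope. The next assumption is needed only for lower bounds and optimality.

\begin{Assumption}\label{as:lip}
The regularizer $H$ is $L/4$-Lipschitz on $\X$.
\end{Assumption}

Some condition of this type is necessary. If $0\in\X$ and $H(x)=L\norm x$, then always
playing $0$ has no regret, although $H$ is affine along rays.

\section{Algorithm}

POG performs the update
\begin{equation}\label{eq:pog}
x_{t+1}=\arg\min_{x\in\X}\Big\{\ip{g_t,x}+H(x)+\frac{\norm{x-x_t}^2}{2\eta_t}\Big\}.
\end{equation}
A \emph{learning-rate rule} fixes $x_1$ and chooses each $\eta_t>0$ deterministically from
the problem parameters and everything revealed in rounds $1,\dots,t$. It is
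\emph{predetermined} if it ignores the losses. It is \emph{non-increasing} if
$\eta_{t+1}\le\eta_t$ on every loss sequence.

Algorithm~\ref{alg} keeps a ball with center $c_t$ and radius $r_t$ that contains $x_t$. If
the iterate leaves the ball, the radius grows at once. The ball then shrinks slightly toward
the iterate, down to a floor $a$.

\begin{algorithm}[ht]
\caption{POG with the trailing-ball learning rate.}\label{alg}
\begin{algorithmic}[1]
\Require $\lambda\ge1$; $\varepsilon$ with $\bar\rho(L/\lambda)\le\varepsilon\le LB/\lambda$;
$x_1\in\X$ with $H(x_1)\le\min H+LB$.
\State Set $a=\lambda\varepsilon/L$, $K=48\lambda^2\varepsilon$, $c_1=x_1$ and $r_1=B$.
\For{$t=1,2,\dots$}
\State Play $x_t$, receive $g_t$, and compute $x_{t+1}$ by \eqref{eq:pog} with
$\eta_t=r_t^2/K$.
\State Grow: $\bar r_t=\max\{r_t,\norm{x_{t+1}-c_t}\}$.
\State Shrink: $r_{t+1}=\max\Big\{a,\dfrac{\bar r_t}{1+2(L\bar r_t/K)^2}\Big\}$ and
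$c_{t+1}=x_{t+1}+\dfrac{r_{t+1}}{\bar r_t}(c_t-x_{t+1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

The rule needs only an upper bound on one value of $\rho$. The choice
$\varepsilon=LB/\lambda$ is always allowed, and it gives a constant learning rate.

The reason for the square is as follows. To double the radius from $r$, the iterate must
absorb a cumulative gradient of about $r/\eta=K/r$. These amounts form a geometric series.
Escaping to any distance therefore takes a cumulative gradient of only
$O(K/a)=O(\lambda L)$, however small the learning rate was at the start.

\section{Theoretical results}

We first bound the regret of every algorithm from below, and then show that POG with the
rule above meets this bound. We end with the limits of learning-rate rules. All proofs are
in the Appendix.

\subsection{Lower bound for a given regularizer}

\begin{Theorem}\label{thm:lower}
Under Assumption~\ref{as:lip}, for all $\beta\ge0$ and $D_\beta\ge BT^\beta$, we have
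$\V_T\gtrsim\Psi$. Affine losses $F_t$ suffice.
\end{Theorem}

\begin{itemize}
\item (\textbf{Insight.}) The adversary cancels the slope of $H$ at the midpoint of a chord
$[u,v]$ and adds random signs along the chord. Over $n$ rounds, the better endpoint gains
about $L\sqrt n\norm{u-v}$ from the signs and loses $nJ(u,v)$ to the regularizer. The best
chord thus yields about $n\rho(L/\sqrt n)$.
\item (\textbf{Novelty.}) Blocks of random signs are also used in \cite{ZQL}. Here the block
length and the chord both change with time, and are fitted to $H$ and to the weights.
\end{itemize}

\subsection{Upper bound for a given regularizer}

\begin{Theorem}\label{thm:upper}
For every $n\ge1$ and all $y_1,\dots,y_n\in\X$, Algorithm~\ref{alg} satisfies
\[
\sum_{t=1}^n\big(f_t(x_t)-f_t(y_t)\big)\le
3n\varepsilon+192\lambda L\sum_{t=1}^{n-1}\norm{y_{t+1}-y_t}+K\Big(4+\ln\frac Ba\Big).
\]
The last term is at most $192\lambda LB$.
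\end{Theorem}

With the same price per unit of movement, the standard analysis pays order $LB/\lambda$ per
round. Theorem~\ref{thm:upper} replaces this by $\bar\rho(L/\lambda)$. For a weighted
budget, we retune the rule each time the weight doubles.

\begin{Corollary}\label{cor:opt}
Fix $\lambda>0$. Start POG at a minimizer of $H$ and use any learning rates in $E_0$. In
each epoch $E_j$ with $j\ge1$, run Algorithm~\ref{alg} from the current iterate, with $2^j$
in place of $\lambda$ and $\varepsilon=\bar\rho(L/2^j)$. Then
\begin{equation}\label{eq:new}
\Reg_T^{\rm POG}\le12\sum_{t=1}^T\bar\rho(L/\lambda_t)+192\lambda L(D_\beta+2BT^\beta).
\end{equation}
If Assumption~\ref{as:lip} holds and $D_\beta\ge BT^\beta$, then for a suitable $\lambda$,
\[
\sup_{F_1,\dots,F_T}\Reg_T^{\rm POG}\asymp\V_T\asymp\Psi .
\]
\end{Corollary}

Since $\bar\rho(s)\le Bs$ for $s\le L$, optimizing \eqref{eq:new} always recovers
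\eqref{eq:old}. For regularizers of power type, the rate has a phase transition in $\beta$.

\begin{Corollary}\label{cor:rates}
Let Assumption~\ref{as:lip} hold and let $BT^\beta\le D_\beta\le BT^{1+\beta}$. Allow
constants to depend on $\X,H,L,\beta$. If $\rho(s)\asymp s^q$ on $[0,L]$, then
\[
\V_T\asymp
\begin{cases}
\big(D_\beta^{\,q}\,T^{1-\beta q}\big)^{1/(q+1)}, & \beta<1/q,\\[2pt]
\big(D_\beta\ln^\beta(eBT^{1+\beta}/D_\beta)\big)^{1/(1+\beta)}, & \beta=1/q,\\[2pt]
D_\beta^{1/(1+\beta)}, & \beta>1/q.
\end{cases}
\]
One has $q=1$ if $H$ is not strictly convex, and $q=2$ if $H$ is strongly convex. One has
$q=p/(p-1)$ if $H$ is a positive multiple of $\norm x^p$, $p\ge2$, on a ball centered at $0$.
\end{Corollary}

\begin{Remark}
Suppose that $H$ is $\mu$-strongly convex with $\mu B\le2L$, and that $0\le D_0\le BT$. Then
$\bar\rho(s)\le2s^2/\mu$. Take $\lambda=\min\{\sqrt T,(2LT/(\mu D_0))^{1/3}\}$ and
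$\varepsilon=\bar\rho(L/\lambda)$. Since $K\le96L^2/\mu$ and $B/a\le\lambda$,
Theorem~\ref{thm:upper} gives
\[
\Reg_T^{\rm POG}\lesssim\frac{L^2}\mu\ln T+\Big(\frac{L^4TD_0^2}{\mu}\Big)^{1/3}.
\]
This covers arbitrary $\mu$-strongly convex $L_0$-Lipschitz losses $f_t$: take
$H=\frac\mu2\norm{\cdot-x_1}^2$ and $L=3L_0$, noting that $\mu B\le2L_0$.
\end{Remark}

\subsection{Lower bounds for learning-rate rules}

The rate in Algorithm~\ref{alg} depends on the data and sometimes increases. Both features
are necessary.

\begin{Theorem}\label{thm:usual}
Let Assumption~\ref{as:lip} hold and let $D_\beta\ge BT^\beta$. For every rule that is
predetermined or non-increasing,
\[
\sup_{F_1,\dots,F_T}\Reg_T^{\rm POG}\ge
\frac1{256}\min\Big\{L\sqrt{BD_\beta T^{1-\beta}},\ LBT\Big\}.
\]
\end{Theorem}

The theorem covers cyclic schedules, and also scalar AdaGrad rates. Comparing it with $\Psi$
answers the second question of the introduction.

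\begin{Corollary}\label{cor:dich}
Fix $\X,H,L$ satisfying Assumption~\ref{as:lip}, and fix $0\le\beta<1$. Let $T\to\infty$
with $D_\beta=k_TBT^\beta$ and $1\le k_T=o(T)$.
\begin{itemize}
\item If $H$ is not strictly convex, the schedule of \cite{ZQL} has regret $O(\V_T)$.
\item If $H$ is strictly convex, the worst-case regret of the best predetermined or
non-increasing rule, divided by $\V_T$, tends to infinity.
\end{itemize}
\end{Corollary}

For a quadratic regularizer, Theorem~\ref{thm:upper} trades a cost of order $T/\lambda^2$
against a price of order $\lambda$ per unit of movement. Every rule faces this trade-off.

\begin{Theorem}\label{thm:trade}
Let $\X$ be the unit ball in dimension $d\ge2$, and let $H(x)=\frac12\norm x^2$ and $L=4$.
For every learning-rate rule and all integers $k,n\ge1$, there is a loss sequence on which
one of the following holds.
\begin{enumerate}
\item[(i)] The regret of POG against the fixed point $0$ is at least $T/(520n^2)-k/4$.
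\item[(ii)] Its regret is at least $3kn/8$ against a sequence with at most $2k$ shifts and
path length at most $2k$.
\end{enumerate}
\end{Theorem}

In particular, the rule must be tuned to the budget. Suppose that it attains the optimal
regret $O(T^{1/3})$ for $D_0=2$. Take $k=\lceil T^{1/3}\rceil$ and
$n=\lfloor cT^{1/3}\rfloor$, with $c>0$ small enough to exclude (i). Then its regret for
$D_0=2k$ is $\Omega(T^{2/3})$, whereas the minimax regret is $\Theta(T^{5/9})$.

\medskip\noindent\textbf{Connections with $M$-shifting regret.}
The $M$-shifting regret replaces the budget in \eqref{eq:regret} by the requirement that
$y_{t+1}\ne y_t$ for at most $M$ values of $t$. The bound for POG in \cite{ZQL} is
$O(\sqrt{MT})$. For a quadratic regularizer we obtain the exact order.

\begin{Corollary}\label{cor:shift}
In the setting of Theorem~\ref{thm:trade}, let $2\le M=o(T)$. The smallest worst-case
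$M$-shifting regret of POG, over all learning-rate rules, is $\Theta(T^{1/3}M^{2/3})$.
\end{Corollary}

\section{Conclusion}

For a given regularizer, the minimax dynamic regret is determined by the modulus of
convexity. POG attains it with the trailing-ball learning rate. With the usual learning
rates it does so only when the regularizer is affine on some segment. Aggregation is still
useful when the budget is unknown or when shifts are counted, since no learning-rate rule
suffices there. We have not determined the minimax regret for $D_\beta<BT^\beta$, or for
regularizers steeper than Assumption~\ref{as:lip} allows. The upper bound \eqref{eq:new}
holds in both cases.

\section*{Appendix: Proofs}

Under Assumption~\ref{as:lip}, the function
$x\mapsto\min_{u\in\X}\{H(u)+\frac L4\norm{x-u}\}$ is a convex $L/4$-Lipschitz extension of
$H$ to $\mathbb R^d$. So each $m\in\X$ has a vector $\xi_m$ with $\norm{\xi_m}\le L/4$ and
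\[
0\le H_m(x):=H(x)-H(m)-\ip{\xi_m,x-m}\le\tfrac L2\norm{x-m}\qquad(x\in\X).
\]
For any $z$ with $\norm z\le1$, an affine $L$-Lipschitz choice of $F_t$ therefore produces
\begin{equation}\label{eq:tilt}
f_t(x)=\tfrac34L\ip{z,x-m}+H_m(x).
\end{equation}
Lemmas~\ref{lem:step} and \ref{lem:pot}, on one proximal step and on the potential function,
are at the end of this section.

\begin{Lemma}\label{lem:rho}
The function $\rho$ is convex, non-decreasing and continuous on $[0,\infty)$, with
$0\le\rho(s)\le Bs$. Moreover,
\[
\rho(2s)\le4\rho(s),\qquad \rho(\kappa s)\le\tfrac98\kappa^2\rho(s)\quad(\kappa\ge1).
\]
Under Assumption~\ref{as:lip}, $\rho(s)\ge\frac79Bs^2/L$ for $0\le s\le L$, so
$\bar\rho\le\frac97\rho$ on $[0,L]$.
\end{Lemma}

\begin{proof}
The first claims hold because $J\ge0$, $J(u,u)=0$, and $\rho$ is a supremum of affine
functions with slopes in $[0,B]$. Put $p_i=u+\frac i4(v-u)$. Expanding the definition of $J$
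gives
\[
J(u,v)=J(p_0,p_2)+2J(p_1,p_3)+J(p_2,p_4)\ge4\big(s\norm{u-v}/2-\rho(s)\big).
\]
Hence $\rho(2s)\le4\rho(s)$. For $1\le\kappa\le2$, convexity gives
\[
\rho(\kappa s)\le(2-\kappa)\rho(s)+(\kappa-1)\rho(2s)\le(3\kappa-2)\rho(s)
\le\tfrac98\kappa^2\rho(s).
\]
Larger $\kappa$ follow by doubling. Under Assumption~\ref{as:lip} we have
$J(u,v)\le L\norm{u-v}/8$. Thus $\frac78LB\le\rho(L)\le\frac98(L/s)^2\rho(s)$ for $0<s\le L$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
By Lemma~\ref{lem:rho}, $S(\cdot)$ is continuous, positive and non-increasing. Choose
$\lambda>0$ with $S:=S(\lambda)=4\lambda LD_\beta$. Then $\Psi\le\frac54S$, so it suffices to
prove $\V_T\gtrsim S$.

\emph{1. Chords.} Let $s_j=L/2^{j+2}$, and let $(u_j,v_j)$ attain the supremum defining
$\rho(s_j)>0$. Put $b_j=\norm{u_j-v_j}>0$ and $w_j=4^j\rho(s_j)$. Testing $\rho(2s_j)$ with
the same pair gives $s_jb_j\le\rho(2s_j)-\rho(s_j)\le3\rho(s_j)$. That is,
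\begin{equation}\label{eq:chord}
b_j\le\frac{12w_j}{2^jL}.
\end{equation}

\emph{2. Blocks.} Cut $E_j$ into blocks of $4^j$ consecutive rounds, leaving fewer than
$4^j$ rounds over. Give each of these blocks the value $w_j$. No round of $E_0$ is left
over. By \eqref{eq:epoch}, the leftover rounds contribute to $S$ at most
\[
\sum_{j=1}^N4^j\,\frac{LB}{2^j}\le2\lambda LBT^\beta\le2\lambda LD_\beta=\frac S2 .
\]
For $t\in E_j$ we have $s_j\le L/\lambda_t\le4s_j$, and hence
$\rho(s_j)\le\rho(L/\lambda_t)\le16\rho(s_j)$. So the total value of all blocks lies in
$[S/32,S]$.

Split the epoch indices into the groups $\{j\le N-2\}$, $\{N-1\}$ and $\{N\}$. Choose a group
whose blocks have total value $W\ge S/96$, and call its blocks \emph{active}.

\emph{3. Losses.} For $t$ in an epoch $E_j$ of the chosen group, let $m_t=(u_j+v_j)/2$.
Extend $m_t$ as a constant before and after these rounds. Let $e_t=(u_j-v_j)/b_j$ in the
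active blocks of $E_j$, and let $e_t=0$ outside active blocks. With independent uniform signs
$\sigma_t$, use \eqref{eq:tilt} to set
\[
f_t(x)=\tfrac34L\sigma_t\ip{e_t,x-m_t}+H_{m_t}(x).
\]
Since $x_t$ is independent of $\sigma_t$, every algorithm has $\E f_t(x_t)\ge0$.

\emph{4. Reference sequence.} Let $\theta=1/192$. Outside active blocks put $y_t=m_t$, so
that $f_t(y_t)=0$. In an active block $I\subseteq E_j$, let $\zeta$ be the sign of
$\sum_{t\in I}\sigma_t$, with ties broken by the first sign of the block. Put
$y_t=m_t-\theta\zeta b_je_t/2\in\X$.

The sign $\zeta$ is uniform, so convexity gives $\E H_{m_t}(y_t)\le\theta J(u_j,v_j)$.
Khintchine's inequality $\E|\sigma_1+\dots+\sigma_n|\ge\sqrt{n/2}$ \cite{Sza} and
$\frac3{8\sqrt2}\ge\frac14$ then give
\[
\E\sum_{t\in I}f_t(y_t)\le\theta\Big(4^jJ(u_j,v_j)-\frac{3Lb_j2^j}{8\sqrt2}\Big)
\le\theta4^j\big(J(u_j,v_j)-s_jb_j\big)=-\theta w_j .
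\]

\emph{5. Feasibility.} We can have $m_{t+1}\ne m_t$ only if $t$ ends an epoch $E_j$ with
$j\le N-3$. By \eqref{eq:epoch}, the weighted path length of $(m_t)$ is at most
\[
\frac B\lambda\sum_{0\le j\le N-3}2^{j+1}\le\frac{BT^\beta}2\le\frac{D_\beta}2 .
\]
An active block in $E_j$ adds at most two moves, each of size $\theta b_j/2$ and weight at
most $2^{j+1}/\lambda$. By \eqref{eq:chord}, together they cost at most
$24\theta w_j/(\lambda L)$. The sum over active blocks is at most
$24\theta S/(\lambda L)=D_\beta/2$.

Thus $(y_t)$ is feasible for every outcome of the signs, and
$\V_T\ge\theta W\ge\theta S/96$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Normalize $\min H=0$. The conditions on $\varepsilon$ give $B/\lambda\le a\le B$,
$K\ge48LB$ and $K/a=48\lambda L$. By induction and Lemma~\ref{lem:step}(c),
\[
c_t\in\X,\qquad\norm{x_t-c_t}\le r_t,\qquad a\le r_t\le\bar r_t\le B,\qquad
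0\le H(x_t)\le LB .
\]
Define
\begin{equation}\label{eq:phi}
\phi_y(x,c,r):=\frac{\norm{x-y}^2-\norm{c-y}^2}{2r^2}+\frac{3\norm{c-y}}r+\ln r .
\end{equation}
The potentials at the start of round $t$ and after its growing step are
\[
\Phi_t(y):=K\phi_y(x_t,c_t,r_t)+3H(x_t),\qquad
\bar\Phi_t(y):=K\phi_y(x_{t+1},c_t,\bar r_t)+3H(x_{t+1}).
\]
Fix $t$ and $y\in\X$, and put $\nu=L^2\bar r_t^2/K$. Note that $\nu\ge\eta_tL^2$.

\emph{1. The proximal and growing steps.} We claim that
\begin{equation}\label{eq:grow}
f_t(x_t)-f_t(y)+2J(x_{t+1},y)+\bar\Phi_t(y)-\Phi_t(y)\le\nu .
\end{equation}
The left side equals $Q_1+Q_2+Q_3$, where
\begin{align*}
Q_1&=F_t(x_t)+H(x_{t+1})-f_t(y)+2J(x_{t+1},y),\\
Q_2&=2\big(H(x_{t+1})-H(x_t)\big),\\
Q_3&=K\big(\phi_y(x_{t+1},c_t,\bar r_t)-\phi_y(x_t,c_t,r_t)\big).
\end{align*}

Suppose first that $\bar r_t\le2r_t$. Either $\bar r_t=r_t$ or Lemma~\ref{lem:pot}(b)
applies. In both cases,
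\[
Q_3\le K\big(\phi_y(x_{t+1},c_t,r_t)-\phi_y(x_t,c_t,r_t)\big)
=\frac{\norm{x_{t+1}-y}^2-\norm{x_t-y}^2}{2\eta_t}.
\]
Lemma~\ref{lem:step}(a) gives $Q_1+Q_3\le\eta_tL^2/2$, and Lemma~\ref{lem:step}(b) gives
$Q_2\le\eta_tL^2/2$. This proves \eqref{eq:grow}.

Suppose now that $\alpha:=\bar r_t/r_t>2$. We have
\[
Q_1=F_t(x_t)-F_t(y)+2H(x_{t+1})-2H\Big(\frac{x_{t+1}+y}2\Big)\le3LB .
\]
Since $\norm{x_{t+1}-x_t}\ge(\alpha-1)r_t$, Lemma~\ref{lem:step}(b) gives
$Q_2\le2LB-2K(\alpha-1)^2$. Since $4/\bar r_t\le2/r_t$, Lemma~\ref{lem:pot}(a) gives
$Q_3\le K(\frac12+\ln\alpha)\le K(\alpha-\frac12)$. For $\alpha\ge2$ we have
$\alpha-\frac12-2(\alpha-1)^2\le-\frac12$. So $Q_1+Q_2+Q_3\le5LB-K/2\le0$, and
\eqref{eq:grow} holds again.

\emph{2. The shrinking step.} Let $\gamma=2\nu/K$, which is at most $2/48^2$. Let
$\gamma'=\bar r_t/r_{t+1}-1\in[0,\gamma]$. Lemma~\ref{lem:pot}(c) gives
\[
\Phi_{t+1}(y)-\bar\Phi_t(y)\le\frac{8\nu}{\bar r_t}\norm{x_{t+1}-y}-K\ln(1+\gamma').
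\]
The curvature of $H$ pays for the first term. Write $4\nu/\bar r_t=\kappa L/\lambda$. Then
$\kappa=4\lambda L\bar r_t/K$ and $\kappa^2\varepsilon=\nu/3$. By \eqref{eq:rho} and
Lemma~\ref{lem:rho},
\[
\frac{8\nu}{\bar r_t}\norm{x_{t+1}-y}-2J(x_{t+1},y)\le2\rho(\kappa L/\lambda)
\le2\varepsilon\max\{1,\tfrac98\kappa^2\}\le2\varepsilon+\tfrac34\nu .
\]
Combining the last two displays with \eqref{eq:grow}, we obtain
\[
f_t(x_t)-f_t(y)+\Phi_{t+1}(y)-\Phi_t(y)\le2\varepsilon+\tfrac74\nu-K\ln(1+\gamma').
\]
If $\gamma'=\gamma$, then $K\ln(1+\gamma)\ge\frac78K\gamma=\frac74\nu$. Otherwise
$r_{t+1}=a$ and $\bar r_t\le2a$, so $\nu\le4L^2a^2/K=\varepsilon/12$. In both cases,
\begin{equation}\label{eq:round}
f_t(x_t)-f_t(y)\le3\varepsilon+\Phi_t(y)-\Phi_{t+1}(y).
\end{equation}

\emph{3. Summation.} Sum \eqref{eq:round} with $y=y_t$. The regret is at most
\[
3n\varepsilon+\Phi_1(y_1)-\Phi_{n+1}(y_n)
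+\sum_{t=1}^{n-1}\big(\Phi_{t+1}(y_{t+1})-\Phi_{t+1}(y_t)\big).
\]
By Lemma~\ref{lem:pot}(a), each $\Phi_t$ is Lipschitz with constant $4K/a=192\lambda L$, and
$\Phi_{n+1}\ge K\ln a$. Since $c_1=x_1$ and $r_1=B$, we have
$\Phi_1\le K(3+\ln B)+3LB\le K(4+\ln B)$. This proves the bound. Finally,
$a\ln(B/a)\le B-a$ gives $K(4+\ln(B/a))\le192\lambda LB$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:opt}}]
By Lemma~\ref{lem:step}(c), $H(x_t)\le\min H+LB$ for all $t$. So Theorem~\ref{thm:upper}
applies in every epoch with $j\ge1$, and a round of $E_0$ costs at most
$2LB\le8\bar\rho(L/\lambda_t)$. For $t\in E_j$ we have
$\bar\rho(L/2^j)\le4\bar\rho(L/\lambda_t)$. Hence the regret in $E_j$, $j\ge1$, is at most
\[
12\sum_{t\in E_j}\bar\rho(L/\lambda_t)
+192L\,2^j\Big(B+\sum_{t:\ t,t+1\in E_j}\norm{y_{t+1}-y_t}\Big).
\]
Summing and using \eqref{eq:epoch} gives \eqref{eq:new}. Under the additional hypotheses,
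Lemma~\ref{lem:rho} bounds the right side of \eqref{eq:new} by
$576(\lambda LD_\beta+S(\lambda))$. Optimize over $\lambda$ and apply
Theorem~\ref{thm:lower}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:rates}}]
Rescale so that $L=B=1$, and write $D=D_\beta$. Then
$S(\lambda)\asymp\sum_t\min\{1,(\lambda t^\beta)^{-q}\}$. The term $\lambda D$ increases in
$\lambda$ and $S(\lambda)$ does not. So any $\lambda$ with $S(\lambda)\asymp\lambda D$ gives
$\Psi\asymp\lambda D$.
\begin{itemize}
\item If $\beta q<1$, take $\lambda=(T^{1-\beta q}/D)^{1/(q+1)}$. Then $\lambda T^\beta\ge1$,
so $S(\lambda)\asymp\lambda^{-q}T^{1-\beta q}=\lambda D$.
\item If $\beta q=1$, let $\Lambda=\ln(eT^{1+\beta}/D)$, $n=(D/\Lambda)^{1/(1+\beta)}$ and
$\lambda=n^{-\beta}$. Then $1\lesssim n\le T$, so
$S(\lambda)\asymp n\ln(eT/n)\asymp n\Lambda=\lambda D$.
\item If $\beta q>1$, let $n=D^{1/(1+\beta)}\in[1,T]$ and $\lambda=n^{-\beta}$. Then
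$S(\lambda)\asymp n=\lambda D$.
\end{itemize}
It remains to identify $q$ in the examples. If $H$ is not strictly convex, it is affine on a
segment of some length $b>0$, and $bs\le\rho(s)\le Bs$. If $H$ is $\mu$-strongly convex, then
$J(u,v)\ge\mu\norm{u-v}^2/8$, so $\rho(s)\le2s^2/\mu$; Lemma~\ref{lem:rho} gives the matching
lower bound. For $H=\mu\norm\cdot^p$ and $u,v=m\pm z$,
\[
\tfrac12\big(\norm u^p+\norm v^p\big)\ge\big(\norm m^2+\norm z^2\big)^{p/2}
\ge\norm m^p+\norm z^p,
\]
with equality at $m=0$. Hence $\rho(s)=\max_{0\le b\le B}\{sb-\mu(b/2)^p\}\asymp s^{p/(p-1)}$
on $[0,L]$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:usual}}]
Let $k=\min\{D_\beta/(BT^\beta),T\}\ge1$. We must force regret $LB\sqrt{kT}/256$. The rule is
deterministic, so a loss sequence built from its iterates is a fixed sequence. Let
$m\pm\frac B2v$, with $\norm v=1$, be the endpoints of a diameter of $\X$.

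\emph{1. Large rates cause oscillation.} Let $\sigma_t=1$ if $\ip{v,x_t-m}\ge0$, and
$\sigma_t=-1$ otherwise. Use \eqref{eq:tilt} with $z=\sigma_tv$. The regret of round $t$
against $m$ is
\[
\ell_t:=f_t(x_t)=\tfrac34L\,|\ip{v,x_t-m}|+H_m(x_t)\ge0 .
\]
Also $f_t(x_{t+1})\ge-\ell_{t+1}$. The endpoint $u=m-\sigma_t\frac B2v$ has
$f_t(u)\le-\frac38LB+\frac14LB=-\frac18LB$.

Since $F_t$ is affine, $x_{t+1}$ minimizes $f_t+\norm{\cdot-x_t}^2/(2\eta_t)$ over $\X$. Let
$h_t=\min\{1,L\eta_t/B\}$ and $\tau=h_t/8$. Comparing $x_{t+1}$ with $x_t+\tau(u-x_t)$ gives
\[
-\ell_{t+1}\le(1-\tau)\ell_t-\frac{\tau LB}8+\frac{\tau^2B^2}{2\eta_t}
\le\ell_t-\frac{LBh_t}{128}.
\]
The total regret is thus at least $LBh/256$, where $h=\sum_{t<T}h_t$. If $h\ge\sqrt{kT}$ we
are done. Assume from now on that $h<\sqrt{kT}$, and let $h_t$ keep its value from this run.

\emph{2. Small rates cause lag.} For a predetermined rule, put $n=0$ and $\bar h_t=h_t$. For
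a non-increasing rule, put $n=\lceil T/2\rceil$ and $\bar h_t=h_n$, and note that
$nh_n\le h$. In both cases $T-n\ge T/3$ and $\sum_{n<t<T}\bar h_t\le h$. Keep the first $n$
losses of Step~1. Whatever losses follow, Lemma~\ref{lem:step}(d) gives
\[
\norm{x_{t+1}-x_t}\le\min\{B,\tfrac54L\eta_t\}\le\tfrac54B\bar h_t\qquad(n<t<T).
\]

Partition $\{n+1,\dots,T\}$ from left to right into maximal intervals $[t_1,t_2]$ with
$\sum_{t_1\le t<t_2}\bar h_t\le\frac15$. Every interval but the last has
$\sum_{t_1\le t\le t_2}\bar h_t>\frac15$. So there are at most $1+5h\le6\sqrt{kT}$ intervals.
Select the $\lfloor k\rfloor$ longest, or all of them if there are fewer. The number of
rounds they cover is at least
\[
\frac T3\min\Big\{1,\frac{k/2}{6\sqrt{kT}}\Big\}=\frac{\sqrt{kT}}{36}.
\]

The reference sequence starts at $m$. At the first round $t_1$ of each selected interval, it
jumps to the endpoint of the diameter that is farther from $x_{t_1}$. It moves at most $k$
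times, each at a cost of at most $BT^\beta$, so it is feasible. Throughout a selected
interval, $\norm{x_t-y_t}\ge\frac B2-\frac B4=\frac B4$.

For $t>n$ set $F_t(x)=L\norm{x-y_t}$. The regret of such a round is at least
$\frac34L\norm{x_t-y_t}$, and the first $n$ rounds have non-negative regret. The total is at
least $\frac3{16}LB\cdot\sqrt{kT}/36=LB\sqrt{kT}/192$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:dich}}]
Write $k=k_T$. By \eqref{eq:old} and Theorem~\ref{thm:usual}, both the schedule of \cite{ZQL}
and the best predetermined or non-increasing rule have worst-case regret
$\Theta(\sqrt{kT})$. If $H$ is not strictly convex, Corollary~\ref{cor:rates} with $q=1$
gives $\V_T=\Theta(\sqrt{kT})$.

Let $H$ be strictly convex, and put $\omega(s)=\rho(s)/s\le B$. For each $b>0$, the
continuous function $J$ is bounded away from $0$ on the compact set $\{\norm{u-v}\ge b\}$.
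Hence $\omega(s)\to0$ as $s\to0$. Fix $\tau>0$ and take $\lambda=\tau T^{-\beta}\sqrt{T/k}$.
Bounding the sum in \eqref{eq:Psi} by an integral gives
\[
\frac{\Psi}{L\sqrt{kT}}\le\tau B+\frac1\tau\int_0^1z^{-\beta}\,
\omega\Big(\frac L\tau\sqrt{\frac kT}\,z^{-\beta}\Big)\,dz .
\]
The integral tends to $0$ by dominated convergence. Since $\tau$ is arbitrary,
$\V_T\asymp\Psi=o(\sqrt{kT})$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:trade}}]
We use $F_t(x)=-\ip{z_t,x}$ with $\norm{z_t}\le1$. Then $f_t(0)=0$ and
$x_{t+1}=(x_t+\eta_tz_t)/(1+\eta_t)$. As in \cite{ABRT}, the adversary can play orthogonally
to the iterate. If $x_t\ne0$ and $z_t$ is a unit vector orthogonal to $x_t$, then
$f_t(x_t)=\frac12\norm{x_t}^2$. By Cauchy--Schwarz, for every $\eta_t$,
\begin{equation}\label{eq:slow}
\norm{x_{t+1}}^{-2}=\frac{(1+\eta_t)^2}{\norm{x_t}^2+\eta_t^2}\le\norm{x_t}^{-2}+1 .
\end{equation}

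Fix a unit vector $v$. The adversary plays in phases. A phase begins with \emph{pushes}
$z_t=v$, which continue while $\norm{x_t}<1/(8n)$ and fewer than $n$ pushes have been made.
If $n$ pushes are made, the phase ends and is called \emph{missed}. Otherwise the pushes stop
at an iterate of norm at least $1/(8n)$, and the phase ends with $64n^2$ orthogonal rounds.
Each phase lasts at most $65n^2$ rounds.

In a push, $f_t(x_t)\ge-1/(8n)$ and $f_t(x_t)-f_t(v)=\frac12\norm{x_t-v}^2\ge\frac38$. In an
orthogonal round, \eqref{eq:slow} gives $\norm{x_t}^{-2}\le128n^2$, so
$f_t(x_t)\ge1/(256n^2)$. Therefore a complete phase that is not missed has regret at least
$\frac14-\frac18=\frac18$ against $0$. A missed or incomplete phase has regret at least
$-\frac18$ against $0$.

If $k$ phases are missed, the adversary plays $z_t=0$ from then on, and these rounds have
non-negative regret against $0$. The sequence that equals $v$ in the missed phases and $0$
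elsewhere gives (ii). Otherwise at least $T/(65n^2)-1$ phases are completed, at most $k-1$ of
them are missed, and at most one phase is incomplete. The regret against $0$ is then at least
$\frac18\big(T/(65n^2)-2k\big)$, which is (i).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:shift}}]
A sequence with $M$ shifts has path length at most $2M$, and here $\bar\rho(s)\le2s^2$.
Theorem~\ref{thm:upper} with $\lambda=(T/M)^{1/3}$ and $\varepsilon=\bar\rho(L/\lambda)$
gives the upper bound. For the lower bound, apply Theorem~\ref{thm:trade} with
$k=\lfloor M/2\rfloor$ and $n=\lfloor(T/k)^{1/3}\rfloor$. Since $k=o(T)$, both alternatives
give regret $\Omega(T^{1/3}k^{2/3})$.
\end{proof}

\begin{Lemma}\label{lem:step}
For any $\eta_t>0$ and $y\in\X$, the update \eqref{eq:pog} satisfies:
\begin{enumerate}
\item[(a)] $F_t(x_t)+H(x_{t+1})-f_t(y)+2J(x_{t+1},y)\le
\dfrac{\norm{x_t-y}^2-\norm{x_{t+1}-y}^2}{2\eta_t}+\dfrac{\eta_tL^2}2$;
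\item[(b)] $H(x_{t+1})-H(x_t)\le L\norm{x_{t+1}-x_t}-\norm{x_{t+1}-x_t}^2/\eta_t
\le\eta_tL^2/4$;
\item[(c)] $H(x_{t+1})\le\max\{H(x_t),\ \min H+LB\}$;
\item[(d)] under Assumption~\ref{as:lip}, $\norm{x_{t+1}-x_t}\le\frac54L\eta_t$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\xi=(x_t-x_{t+1})/\eta_t-g_t$. The optimality condition for \eqref{eq:pog} is
\begin{equation}\label{eq:optc}
H(x_{t+1})-H(u)\le\ip{\xi,x_{t+1}-u}\qquad(u\in\X).
\end{equation}
Take $u=(x_{t+1}+y)/2$ and multiply by $2$. This gives
$H(x_{t+1})-H(y)+2J(x_{t+1},y)\le\ip{\xi,x_{t+1}-y}$. Adding
$F_t(x_t)-F_t(y)\le\ip{g_t,x_t-y}$ bounds the left side of (a) by
\[
\ip{g_t,x_t-x_{t+1}}+\frac{\norm{x_t-y}^2-\norm{x_{t+1}-y}^2-\norm{x_t-x_{t+1}}^2}{2\eta_t}.
\]
Young's inequality proves (a).

Taking $u=x_t$ in \eqref{eq:optc} proves (b). Part (d) follows from (b) and
$H(x_{t+1})-H(x_t)\ge-\frac L4\norm{x_{t+1}-x_t}$.

For (c), if $\norm\xi\le L$, take $u$ in \eqref{eq:optc} to be a minimizer of $H$. If
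$\norm\xi>L$, take $u=x_t$, which gives
$H(x_{t+1})-H(x_t)\le-\eta_t\ip{\xi,\xi+g_t}\le0$.
\end{proof}

\begin{Lemma}\label{lem:pot}
Let $r>0$ and $\norm{x-c}\le r$, and put $\delta=\norm{c-y}$. The function \eqref{eq:phi} has
the following properties.
\begin{enumerate}
\item[(a)] $2\delta/r\le\phi_y(x,c,r)-\ln r\le\frac12+4\delta/r$, and $\phi_y(x,c,r)$ is
$(4/r)$-Lipschitz in $y$.
\item[(b)] If $\norm{x-c}=r$ and $r/2\le r_0\le r$, then $\phi_y(x,c,r)\le\phi_y(x,c,r_0)$.
\item[(c)] If $\gamma\ge0$, $r'=r/(1+\gamma)$ and $c'=x+(c-x)/(1+\gamma)$, then
\[
\phi_y(x,c',r')-\phi_y(x,c,r)\le\frac{4\gamma\norm{x-y}}r-\ln(1+\gamma).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
With $p=(x-c)/r$ and $w=(c-y)/r$, we have
\[
\phi_y(x,c,r)-\ln r=\tfrac12\norm p^2+\ip{p,w}+3\norm w .
\]
Since $\norm p\le1$, the right side lies between $2\norm w$ and $\frac12+4\norm w$, and it is
$4$-Lipschitz in $w$. This proves (a). In (c), $p$ is unchanged, while $w=(x-y)/r-p$ changes
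by $\gamma(x-y)/r$. This proves (c).

For (b), we have $\norm{x-y}^2-\delta^2\ge r^2-2r\delta$. Therefore
\[
\phi_y(x,c,r)-\phi_y(x,c,r_0)\le
\Big[\ln\frac r{r_0}-\frac12\Big(\frac{r^2}{r_0^2}-1\Big)\Big]
+\delta\Big(\frac1{r_0}-\frac1r\Big)\Big(\frac r{r_0}-2\Big),
\]
and both terms on the right are non-positive.
\end{proof}

\end{document}
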